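\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\omega}}
\newcommand{\ly}{\underline{y}}
\newcommand{\lp}{\underline{\varphi}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A One-Signal Bound on Information Aggregation\\ in Opaque Lemons Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much information a decentralized market can aggregate when the seller cannot commit. A privately informed seller posts prices to a stream of buyers, who have noisy, likelihood-ratio ordered signals about their common value and cannot see how long the good has been for sale. Trade is efficient only in high states. The seller's reservation value is weakly increasing in the state; if it is constant, zero-profit equilibria are set aside. As frictions vanish, every equilibrium obeys a \emph{one-signal bound}: the odds of trade in a higher state are at most the odds in a lower state times the likelihood ratio of a single most favorable signal. If this bound leaves room to beat the no-information benchmark, and the most optimistic seller is willing to participate, then for small frictions the best equilibrium outcome is unique. It has one price, constant rationing, and no exit. With two states, the implied ceiling on the seller's profit holds at every positive level of frictions and in every anonymous bilateral protocol in which trade is voluntary and payments are made only upon trade.
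\end{abstract}

\section{Introduction}

This paper asks how well a decentralized market can sort efficient from inefficient trades. Think of the owner of a house, or of an illiquid asset, who meets one potential buyer after another. Each buyer inspects the good and forms a private opinion of its quality, and the owner has an opinion of her own. A good of high quality is worth more to the buyers than to the owner, while a good of low quality should stay where it is. Between them, the participants know the quality. How much of this knowledge ends up in the allocation?

\citet{preusser} provides a model for this question and answers it for a seller with commitment power. When frictions are small, she sells only to a buyer with the most favorable signal, and she withdraws the good if no such buyer appears by a deadline. Without commitment, he shows that this profit is never attained exactly, and he constructs an equilibrium with late exits when the seller's reservation value \emph{falls} with quality. This leaves open how much is lost. It also leaves open what equilibria look like in the lemons case of \citet{akerlof}, where the reservation value rises with quality, or in the case where it is constant.

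These cases raise a new difficulty. Rejections tell the seller that quality is low. This is when she should leave the market, but it is also when she most wants to sell. Moreover, equilibria can be complicated. Prices may signal both her initial information and her time on the market, buyers may ration her at some prices, and different prices may attract different sets of buyers.

The present paper shows that all of these equilibria obey one simple bound. The model is Preusser's, with likelihood-ratio ordered signals and a weakly increasing reservation value. (If the value is constant, equilibria in which the seller earns nothing are set aside.) Buyers see neither the date nor past offers, and the market breaks down at a rate $\lambda>0$. Let $P(\omega)$ be the probability of trade in state $\omega$, and let $\phi(\omega)$ be the probability that a buyer draws the most favorable signal. Theorem~\ref{thm:bound} shows that, up to an error in $P$ that vanishes with $\lambda$ uniformly across equilibria,
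\[
\frac{P(\omega)}{1-P(\omega)}\;\le\;\frac{\phi(\omega)}{\phi(\omega')}\cdot\frac{P(\omega')}{1-P(\omega')}
\qquad\text{for all }\omega>\omega'.
\]
Thus, the news that the good was sold is no better than the news that it went unsold together with \emph{one} favorable signal. This is so although the seller can meet arbitrarily many buyers, and regardless of the precision of her own signal.

Theorem~\ref{thm:best} turns the bound into an exact solution. The bound caps the surplus at
\[
V^\circ=\max_{\kappa\in[0,\infty]}\E\Big[v\,\frac{\phi}{\kappa+\phi}\Big],
\]
where $v$ is the ex post surplus. Suppose $V^\circ$ exceeds the surplus available without any information. Then, for all small $\lambda$, no equilibrium exceeds $V^\circ$, and some equilibrium attains it if and only if one participation constraint holds. The constraint always holds when the reservation value is constant. The optimal outcome is unique, and it looks quite different from the commitment solution. All types of the seller post the same price forever. Buyers with the most favorable signal accept with a probability proportional to $\lambda$, so that the breakdown stands in for the exit to which the seller cannot commit.

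The formula identifies the cost of lacking commitment. The value of the seller's private signal is lost entirely. Of the value that a deadline extracts from the buyers' signals, $V^\circ$ retains at least one half but never all (Proposition~\ref{prop:half}). If buyers do not randomize, then in the limit the market does no better than it would without information (Proposition~\ref{prop:pure}).

One may suspect that posted prices are to blame. Theorem~\ref{thm:protocol} shows that, with two states, they are not. Let each meeting be governed by any anonymous game in which trade is voluntary and money changes hands only with the good. Let the seller have any information, and let $\lambda>0$ be arbitrary. Her equilibrium profit is still at most $V^\circ$. The one-signal bound also survives, unless the bad good sells at a higher average price than the good one.

\paragraph*{Related literature.}
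Apart from \citet{preusser}, the closest paper is \citet{akkar}. There, a seller with a known reservation value visits $n$ buyers, and the state is binary. With bounded likelihood ratios, the surplus converges to the no-information benchmark as $n$ grows. Proposition~\ref{prop:pure} has the same flavor. Theorems~\ref{thm:best} and~\ref{thm:protocol} show that a market with a price-setting seller can do strictly better, and they identify a ceiling that, for the seller's profit, does not depend on the protocol.

\citet{zhu}, \citet{lw}, \citet{kim}, and \citet{kk} study sequential trade with adverse selection under particular protocols. In these papers trade is always efficient, and the questions concern prices and delay. Here the question is what the allocation itself reveals. The trade-off between a higher price and a faster sale is familiar from \citet{gsw}. \citet{gs} show, with two states, that a searcher who learns from failure lowers her demands over time. One of the two indices used below adapts their device of normalizing payoffs by the expected matching rate. The present problem has arbitrarily many states, interdependent values, and offers that differ in what a rejection reveals.

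For a single meeting, \citet{samuelson} and \citet{ghm} characterize what is attainable across mechanisms, the latter under veto constraints like the one imposed on buyers in Section~\ref{sec:protocols}. \citet{kz} vary the information structure, and \citet{dr} bound equilibrium gains from trade from below. The upper bounds here come instead from the seller's freedom to try again with the next buyer.

Finally, the one-signal bound resembles the bound of \citet{hc} on learning with finite memory, although no memory constraint is imposed on the seller. The proofs borrow two standard tools: the comparison of decreasing-hazard distributions with exponential ones \citep{bp}, and the replacement of a dynamic policy by a stationary randomization with the same occupation measure \citep{altman}.

\section{Model}

The model is that of \citet{preusser}, with an unbounded horizon. A seller (she) owns one unit of a good, for which short-lived buyers (he) share a common value. Monotonicity is meant weakly unless stated otherwise.

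\paragraph*{States and payoffs.}
The state $\omega$ has a distribution $\mu$ with compact support, whose smallest and largest points are $\lo$ and $\bar\omega$. Let $\Omega=[\lo,\bar\omega]$, and let $\E$ denote expectation under $\mu$. The buyers' value $v_B$ and the seller's reservation value $v_S$ are continuous on $\Omega$, and $v_B$ is strictly increasing. A sale at price $p$ gives $p-v_S(\omega)$ to the seller and $v_B(\omega)-p$ to the buyer. All other payoffs are zero. Put $v=v_B-v_S$.

\begin{assumption}\label{a:values}
There is $\omega_0\in(\lo,\bar\omega)$ such that $v<0$ below $\omega_0$ and $v>0$ above $\omega_0$. The reservation value $v_S$ is increasing.
\end{assumption}

\paragraph*{Information.}
The seller privately observes a type $y\in Y=[\ly,\bar y]$ with density $g(y|\omega)$. Each buyer privately observes a signal $x$ with probability $f(x|\omega)$, where $x$ lies in a finite set $X\subset\mathbb R$ with at least two elements. The functions $g$ and $f$ are continuous and strictly positive. Given the state, all draws are independent.

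\begin{assumption}\label{a:mlr}
Both $g$ and $f$ are strictly log-supermodular.
\end{assumption}

Let $\bar x=\max X$ be the most favorable signal, and put $\phi(\omega)=f(\bar x|\omega)$. The function $\phi$ is strictly increasing. Assumptions~\ref{a:values} and~\ref{a:mlr} hold throughout. Relative to Preusser's maintained assumptions, they add the monotonicity of $v_S$ and the ordering of the signals below $\bar x$.

\paragraph*{Trade and strategies.}
Buyers arrive at Poisson rate $1$, unobserved by the seller. The game ends with a sale or with a breakdown, which arrives independently at rate $\lambda>0$. An \emph{offer} $o=(p,m)$ consists of a price $p\in[\min v_B,\max v_B]$ and a costless message $m$ from a measurable space. The seller's strategy measurably assigns to each date $t\ge0$ and type $y$ an offer $o(t,y)$ or no offer. A buyer sees only his signal and the current offer, and he accepts with probability $\alpha(x,o)$, where $\alpha$ is measurable.

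Under a strategy profile $\sigma$, type $y$ sells at date $t$ at the rate
\[
q_{t,y}(\omega)=\sum_x f(x|\omega)\,\alpha(x,o(t,y)),
\]
or at rate zero if she makes no offer. Her probability of trade, and its average across types, are
\[
P_\sigma(y,\omega)=1-\int_0^\infty\lambda e^{-\lambda t-\int_0^t q_{s,y}(\omega)\de s}\de t,
\qquad
P_\sigma(\omega)=\int_Y g(y|\omega)P_\sigma(y,\omega)\de y .
\]
The expected surplus is $V(\sigma)=\E[vP_\sigma]$.

\paragraph*{Solution concept.}
A buyer who finds the market open has a belief about $(\omega,y,t)$ that is proportional to
\begin{equation}\label{eq:belief}
e^{-\lambda t-\int_0^t q_{s,y}(\omega)\de s}\,g(y|\omega)\de t\de y\de\mu(\omega).
\end{equation}
A profile is an \emph{equilibrium} if $\alpha$ maximizes this buyer's expected payoff and the seller's strategy maximizes her expected profit. Responses to unexpected offers are unrestricted, so the upper bounds below also apply under any refinement. Since buyers can always decline, the seller's profit is at most $V(\sigma)$.

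One degenerate case is excluded. If $v_S$ is constant and the seller earns nothing, then all trade is at the price $v_S$. She is then indifferent about when to stop offering this price, and commitment plays no role. \emph{When $v_S$ is constant, ``equilibrium'' means an equilibrium with strictly positive profit.}

\paragraph*{Benchmarks.}
Without any information, the best attainable surplus is $\max\{0,\E[v]\}$. The commitment benchmark is
\[
\bar V=\int_Y\max_{s\ge0}\E\big[v\,g(y|\cdot)\,(1-e^{-s\phi})\big]\de y .
\]
If $\bar V>0$ and $\lambda$ is small, then a committed seller obtains the largest surplus that any strategy profile generates, and this amount converges to $\bar V$ as $\lambda\to0$ \citep[Lemma 1 and Theorem 1]{preusser}. That result serves only to interpret the ones below.

\section{Equilibria}

\subsection{The one-signal bound}

For $\ell\ge1$ and $z\in[0,1]$, let $\Lambda_\ell(z)=\ell z/(1-z+\ell z)$. This strictly increasing, concave map multiplies the odds of $z$ by $\ell$. A function $P\colon\Omega\to[0,1]$ satisfies the \emph{one-signal bound} if
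\begin{equation}\label{eq:osb}
P(\omega)\le\Lambda_{\phi(\omega)/\phi(\omega')}\big(P(\omega')\big)
\qquad\text{for all }\omega>\omega'.
\end{equation}
Equality holds throughout for the functions
\[
P^\kappa=\frac{\phi}{\kappa+\phi},\qquad\kappa\in[0,\infty].
\]
Here $P^\kappa$ is the probability that an $\bar x$-buyer arrives before an exponential clock with rate $\kappa$ rings. By contrast, a fixed deadline $s\in(0,\infty)$ gives the odds $e^{s\phi}-1$, which violate \eqref{eq:osb} for every pair of states.

Define $V^\circ=\max_{\kappa\in[0,\infty]}\E[vP^\kappa]$. If $P$ satisfies \eqref{eq:osb} and $\kappa$ is chosen so that $P^\kappa(\omega_0)=P(\omega_0)$, then $P\le P^\kappa$ above $\omega_0$ and $P\ge P^\kappa$ below $\omega_0$. Hence \eqref{eq:osb} implies $\E[vP]\le V^\circ$.

\begin{theorem}\label{thm:bound}
For every $\varepsilon>0$ there is $\lambda_\varepsilon>0$ such that, for all $\lambda\in(0,\lambda_\varepsilon)$ and every equilibrium $\sigma$, the function $P_\sigma$ is uniformly within $\varepsilon$ of a function that satisfies the one-signal bound, and $V(\sigma)\le V^\circ+\varepsilon$. For equilibria in which only $\bar x$-buyers trade, both conclusions hold with $\varepsilon=0$ for every $\lambda>0$.
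\end{theorem}

\paragraph*{The proof idea when only $\bar x$-buyers trade.}
The buyers' strategy presents the seller with a menu. Each item is a price $p$ and a probability $a$ with which an $\bar x$-buyer accepts it. Call the time integral of $a$ the seller's \emph{exposure}. Per unit of exposure, she sells at rate $\phi(\omega)$, and the market breaks down at rate $\kappa=\lambda/a$. In effect, she chooses a hazard rate of exit, and a higher hazard can buy her a higher price.

An optimal choice maximizes $p-\kappa U$, where $U$ is her continuation profit divided by her expectation of $\phi$. The key observation is that, whatever the menu, $U$ is larger for a more pessimistic seller. She grows pessimistic as she waits, so her hazard of exit falls with exposure. Lower types also choose lower hazards. Efficiency calls for the opposite in both respects. The best that such behavior can achieve is therefore a hazard that depends on neither exposure nor type, and this yields $P^\kappa$.

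\paragraph*{Offers that attract other buyers.}
These offers need a separate argument, because their rejection moves beliefs in a different direction. The proof uses a second index $Z$, the seller's continuation profit plus her expected reservation value. This index is larger for a more optimistic seller, and she never sells below it. Hence she makes no such offer until $Z$ has fallen to the highest price that other buyers would accept. From then on, $Z$ is confined to a narrow interval, since she could sell almost immediately at about that price. But a substantial remaining risk of breakdown would make $Z$ sensitive to her beliefs. The proof deduces that, on average across types, breakdowns in this second phase are rare.

\subsection{The best equilibrium}

If $\E[v\phi]\le0$ or $\E[v/\phi]\ge0$, then $V^\circ=\max\{0,\E[v]\}$. In these cases, Theorem~\ref{thm:bound} says that information has no social value in the limit. The remaining case is
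\begin{equation}\label{eq:interior}
\E[v/\phi]<0<\E[v\phi].
\end{equation}
Here $V^\circ>\max\{0,\E[v]\}$, and the unique maximizer $\kappa^\circ\in(0,\infty)$ is determined by
\[
\E\big[v\phi/(\kappa^\circ+\phi)^2\big]=0 .
\]
Appendix~\ref{app:best} verifies these claims. Put $P^\circ=P^{\kappa^\circ}$ and $p^\circ=\E[v_BP^\circ]/\E[P^\circ]$.

\begin{theorem}\label{thm:best}
Let \eqref{eq:interior} hold. There is $\lambda^\circ>0$ such that the following hold for all $\lambda\in(0,\lambda^\circ)$.
\begin{enumerate}
\item Every equilibrium $\sigma$ satisfies $V(\sigma)\le V^\circ$.
\item An equilibrium with $V(\sigma)=V^\circ$ exists if and only if
\begin{equation}\label{eq:pc}
\E\big[(p^\circ-v_S)\,P^\circ\,g(\bar y|\cdot)\big]\ge0 .
\end{equation}
\item In every such equilibrium, almost every type posts $p^\circ$ at almost every date, $\bar x$-buyers accept with probability $\lambda/\kappa^\circ$, and all other buyers reject. The seller's profit is $V^\circ$.
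\end{enumerate}
\end{theorem}

Condition \eqref{eq:pc} says that the highest type is willing to sell on these terms. Since $\E[(p^\circ-v_S)P^\circ]=V^\circ>0$, the condition holds if $v_S$ is constant or if $g(\bar y|\cdot)$ is sufficiently close to a positive constant. When it fails, the theorem shows that every equilibrium falls short of $V^\circ$, but it does not identify the best one.

The maximal surplus does not depend on $\lambda$. If frictions fall, buyers ration the seller more severely, and the chance of a breakdown stays the same. The rationing serves a purpose. The seller never withdraws a good that she can sell at $p^\circ$, so only a breakdown can keep a bad good from changing hands. She does not cut the price because buyers would take a cut as a sign that the good has been on the market for a long time.

\subsection{The cost of lacking commitment}

Let $V^u=\max_{s\ge0}\E[v(1-e^{-s\phi})]$ be the commitment benchmark when all types must use the same deadline. Thus $V^u\le\bar V$, and the difference is the value of the seller's signal.

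\begin{proposition}\label{prop:half}
We have $V^u/2\le V^\circ\le V^u$, and the second inequality is strict if $V^u>0$. The constant $1/2$ cannot be improved.
\end{proposition}

In particular, $V^\circ<\bar V$ whenever $\bar V>0$. The loss from lacking commitment therefore stays bounded away from zero as frictions vanish. The loss can even be total: if $\E[v\phi]\le0<\E[v\phi\,g(\bar y|\cdot)]$, then $V^\circ=0<\bar V$.

The next result shows that rationing is needed for information to have any value.

\begin{proposition}\label{prop:pure}
For every $\varepsilon>0$ and all sufficiently small $\lambda>0$, every equilibrium $\sigma$ in which buyers use a pure strategy satisfies $V(\sigma)\le\max\{0,\E[v]\}+\varepsilon$.
\end{proposition}

\section{Other trading protocols}\label{sec:protocols}

Posted prices limit what the seller can learn. In a richer game she might hear the buyers' opinions before committing to a sale, and so learn the state. This section shows that, with two states, such possibilities do not lift the ceiling on her profit.

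Let $\mu$ put mass $\mu_L$ on $L=\lo$ and mass $\mu_H=1-\mu_L$ on $H=\bar\omega$, and let $\ell=\phi(H)/\phi(L)$. Under \eqref{eq:interior}, maximizing $\mu_Hv(H)\Lambda_\ell(z)+\mu_Lv(L)z$ over $z$ gives
\begin{equation}\label{eq:closed}
V^\circ=\frac{\Big(\sqrt{\ell\,\mu_Hv(H)}-\sqrt{\mu_L|v(L)|}\Big)^2}{\ell-1}.
\end{equation}

A \emph{protocol} is a game that is played whenever a buyer arrives. It may involve messages, offers by either side, chance moves, or a mediator. It ends with a sale at some price, or else with no sale and no payment. Two properties are required.
\begin{itemize}
\item \emph{Anonymity.} Neither the rules nor the buyer can condition on the date or on earlier meetings. Formally, given the buyers' strategy, the seller's way $b$ of playing a meeting and the buyer's signal $x$ determine a measurable subprobability $\tau(\mathrm dp|b,x)$ of selling at each price. This kernel depends on nothing else.
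\item \emph{Voluntary trade.} For any $r$, the seller can change her play so as to cancel exactly the sales at prices below $r$. A buyer can likewise cancel exactly the purchases at prices in any Borel set. Such changes leave everything else in the meeting as it was.
\end{itemize}
The second property holds if each side sees the price and may walk away before a sale becomes final. Posted prices satisfy both properties.

The seller may randomize, and she chooses $b$ at each date as a function of all that she has observed before. Her information is unrestricted, except that future arrivals, future signals, and the breakdown are independent of it given the state. She may know the state from the start, learn it gradually, or never learn it. Equilibrium is defined as before.

\begin{theorem}\label{thm:protocol}
Let there be two states, and let $\lambda>0$. In every equilibrium of every anonymous protocol with voluntary trade:
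\begin{enumerate}
\item the seller's expected profit is at most $V^\circ$;
\item either the average transaction price is strictly higher in state $L$ than in state $H$, or the trade probabilities satisfy $P_H\le\Lambda_\ell(P_L)$ and the surplus is at most $V^\circ$.
\end{enumerate}
\end{theorem}

Hence, with two states and under the conditions of Theorem~\ref{thm:best}, including \eqref{eq:pc}, a single posted price is optimal for the seller among all these protocols.

The proof rests on one deviation. Let the seller discard her information and play each meeting at random, with the frequencies that her equilibrium strategy generates in state $H$. This reproduces her payoff in state $H$, so it cannot raise her payoff in state $L$. Yet a single meeting distinguishes the two states by a likelihood ratio of at most $\ell$. In state $L$, the deviation therefore obtains the prices of state $H$ at no less than $1/\ell$ times their rate. To deter it, the equilibrium must let the bad good trade often or at high prices.

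\appendix
\numberwithin{equation}{section}

\section{Proofs: the seller's problem}

Throughout the appendices, subtract $v_S(\lo)$ from all values and prices, and write $c=v_S$. Then $c$ is increasing and $c(\lo)=0$. Put $\lp=\phi(\lo)>0$.

For a measure $\pi$ on $\Omega$, write $\pi(h)=\int h\de\pi$. For a positive bounded function $\psi$, let $\psi*\pi$ be the probability measure proportional to $\psi\de\pi$. Write $\pi'\succeq\pi$ if $\pi'=\psi*\pi$ for an increasing $\psi$, and $\pi'\succ\pi$ if $\psi$ is strictly increasing. In the first case $\pi'(h)\ge\pi(h)$ for all increasing $h$. In the second case this inequality is strict unless $h$ is almost surely constant. All beliefs below are equivalent to $\mu$. Let
\[
\mu_y=g(y|\cdot)*\mu,\qquad \mu_{y,\Gamma}=e^{-\Gamma\phi}*\mu_y .
\]
The single-crossing argument of \citet{kr} is used in the following form. If $h\le0$ below $\omega^*$, $h\ge0$ above $\omega^*$, and $\psi$ is increasing, then $h\cdot(\psi-\psi(\omega^*))\ge0$, and so
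\begin{equation}\label{eq:sc}
\E[h\psi]\ge\psi(\omega^*)\E[h].
\end{equation}
The inequality is reversed for decreasing $\psi$.

\subsection{Offers and plans}

Fix an equilibrium. For an offer $o$, let $a=\alpha(\bar x,o)$ and $q=\sum_xf(x|\cdot)\alpha(x,o)$. Treat an offer with $q=0$ as no offer, and call either a \emph{pause}. Call $o$ a \emph{cutoff offer} if $q\ne0$ and if $\alpha(x,o)>0$ implies $\alpha(x',o)=1$ for all $x'>x$. For a cutoff offer, Assumption~\ref{a:mlr} implies that
\begin{equation}\label{eq:q}
q\text{ is increasing and }q/\phi\text{ is decreasing in }\omega .
\end{equation}
A cutoff offer is \emph{selective} if only $\bar x$-buyers accept it, so that $q=a\phi$. Otherwise it is \emph{broad}, and then $a=1$ and $q\ge\phi$.

The \emph{menu} is the set of cutoff offers. If only $\bar x$-buyers trade in the equilibrium, remove the broad offers from the menu. A \emph{plan} is a measurable path of pauses and offers from the menu, described by $(p_t,a_t,q_t)_{t\ge0}$. Its profit in state $\omega$ is
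\[
W(\omega)=\int_0^\infty(p_t-c(\omega))\,q_t(\omega)\,e^{-\lambda t-\int_0^tq_s(\omega)\de s}\de t .
\]
Let $\Pi(\pi)\ge0$ be the supremum of $\pi(W)$ across plans. Since $W$ is uniformly bounded, $\Pi$ is Lipschitz in total variation on finite measures. If $c\equiv0$, then profit is positive, so by the next lemma the menu contains a positive price. Thus
\begin{equation}\label{eq:nondeg}
\text{$c$ is not $\mu$-almost surely constant,\quad or\quad $\Pi(\pi)>0$ for every belief $\pi$.}
\end{equation}

\begin{lemma}\label{lem:plans}
For almost every $y$, the equilibrium path of type $y$ agrees at almost every date with a plan that attains $\Pi(\mu_y)$.
\end{lemma}

\begin{proof}
Under \eqref{eq:belief}, the events $\{\omega\le\omega_0\}$ and $\{\omega>\omega_0\}$ have positive probability given any $(t,y)$, and hence almost surely given the offer. The buyer's posterior expectation of $v_B$ is therefore strictly increasing in his signal. A best reply is almost surely optimal offer by offer. Hence the seller pauses or makes a cutoff offer at almost every $(t,y)$.

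Suppose a set of types of positive measure falls short of $\Pi(\mu_y)$ by more than some $\varepsilon>0$. This set meets some arbitrarily short interval in positive measure. Since $y\mapsto\mu_y$ is uniformly continuous in total variation, a single plan is strictly better for all types in that intersection. This contradicts equilibrium.
\end{proof}

\subsection{Two monotone indices}

For a belief $\pi$, define
\[
U(\pi)=\frac{\Pi(\pi)}{\pi(\phi)},\qquad Z(\pi)=\Pi(\pi)+\pi(c).
\]
By \eqref{eq:nondeg}, $Z>0$. Note that $W+c$ is the expectation of what the seller ends up with: the price if she sells, and $c$ otherwise. Consequently, replacing all offers priced below $r$ by pauses weakly raises $W$ in every state with $c(\omega)\ge r$. Taking $r=0$ shows that $Z$ is a supremum of integrals of nonnegative functions. Hence, for beliefs $\pi,\pi'$ and $k>0$,
\begin{equation}\label{eq:mult}
\pi'\ge k\pi\quad\Longrightarrow\quad Z(\pi')\ge kZ(\pi).
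\end{equation}

\begin{lemma}\label{lem:indices}
If $\pi'\succeq\pi$, then $U(\pi')\le U(\pi)$ and $Z(\pi')\ge Z(\pi)$.
\end{lemma}

\begin{proof}
Let $\psi=\mathrm d\pi'/\mathrm d\pi$ be increasing, and fix a plan with profit $W$.

\emph{The index $U$.} Let $A\subseteq\Omega$ be an upper set with $\pi(A)>0$, and let $c_A=\inf_Ac$. Replace the offers priced below $c_A$ by pauses. The new profit $W^A$ is at least $W$ on $A$. Let $q^A_t$ be the new rates. For $\omega\notin A$ and $\omega'\in A$, we have $c(\omega)\le c_A\le c(\omega')$, and so \eqref{eq:q} gives
\[
\frac{W^A(\omega')}{\phi(\omega')}
\le\int_0^\infty(p_t-c_A)\frac{q^A_t(\omega')}{\phi(\omega')}e^{-\lambda t-\int_0^tq^A_s(\omega')\de s}\de t
\le\frac{W^A(\omega)}{\phi(\omega)} .
\]
Averaging $W^A/\phi$ under $\phi*\pi$, we obtain
\[
\frac{\pi(\one_AW)}{\pi(\one_A\phi)}\le\frac{\pi(\one_AW^A)}{\pi(\one_A\phi)}\le\frac{\pi(W^A)}{\pi(\phi)}\le U(\pi).
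\]
Thus $\pi(\one_AW)\le U(\pi)\pi(\one_A\phi)$. Take $A=\{\psi>r\}$ and integrate over $r>0$. This gives $\pi'(W)\le U(\pi)\pi'(\phi)$, and so $U(\pi')\le U(\pi)$.

\emph{The index $Z$.} Let $\pi_t=e^{-\int_0^tq_s\de s}*\pi$ be the posterior at date $t$. Let $z_t$ be the expected continuation profit of the plan under $\pi_t$, plus $\pi_t(c)$. Then $z$ is bounded and absolutely continuous, and for almost all $t$,
\begin{equation}\label{eq:ode}
-\dot z_t=\pi_t(q_t)(p_t-z_t)-\lambda\big(z_t-\pi_t(c)\big).
\end{equation}
Let a seller with belief $\pi'$ follow the plan, except that she pauses whenever $p_t<z_t$. Her rates are $q'_t=q_t\one_{p_t\ge z_t}$. Denote her posteriors by $\pi'_t$, her probability of reaching date $t$ by $N'_t$, and her expected profit plus $\pi'(c)$ by $z'_0$. Since $q_t-q'_t$ is increasing in the state, $\pi'_t\succeq\pi_t$. We have $\dot N'_t=-(\lambda+\pi'_t(q'_t))N'_t$ and
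\[
z'_0=\int_0^\infty N'_t\big[\pi'_t(q'_t)p_t+\lambda\pi'_t(c)\big]\de t .
\]
Integrating the derivative of $N'_tz_t$ and using \eqref{eq:ode} gives
\begin{equation}\label{eq:gain}
z'_0-z_0=\int_0^\infty N'_t\Big\{\big[\pi'_t(q'_t)-\pi_t(q_t)\big](p_t-z_t)+\lambda\big[\pi'_t(c)-\pi_t(c)\big]\Big\}\de t .
\end{equation}
Both terms in braces are nonnegative. Hence $Z(\pi')\ge z_0$ for every plan.
\end{proof}

Every continuation of an optimal plan is optimal, because each date is reached with positive probability. Along an optimal plan, write $U_t=U(\pi_t)$ and $Z_t=Z(\pi_t)$. Beliefs fall over time in the order $\succeq$. By Lemma~\ref{lem:indices}, $U_t$ is increasing and $Z_t$ is decreasing.

\begin{lemma}\label{lem:optimal}
Every optimal plan has the following properties.
\begin{enumerate}
\item[(a)] For almost all $t$, $\pi_t(q_t)(p_t-Z_t)\ge\lambda\Pi(\pi_t)$. In particular, $p_t\ge Z_t$ if $q_t\ne0$, and $\Pi(\pi_t)=0$ if $q_t=0$.
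\item[(b)] At almost every date at which the offer is selective, it maximizes $p-(\lambda/a)U_t$ among all selective offers.
\item[(c)] Suppose that broad offers are made on at most a null subset of $[t,t']$ and that $\int_t^{t'}a_s\de s>0$. Then $U(\tilde\pi)>U_t$ for every $\tilde\pi\prec\pi_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:ode} and $\dot Z_t\le0$.

For (b), let $t$ be a Lebesgue point of the acceptance probabilities of all signals and of their products with the price, and let $q_t=a_t\phi$. As $h\downarrow0$, the Lipschitz continuity of $\Pi$ gives
\[
\Pi(\pi_t)=h\,\pi_t\big(\phi(p_t-c)\big)+e^{-\lambda h/a_t}\,\Pi(e^{-h\phi}\pi_t)+o(h),
\]
where $e^{-h\phi}\pi_t$ is not normalized. The seller could instead make another selective offer $(p,a)$ for a duration $h/a$. So the same expression with $(p,a)$ in place of $(p_t,a_t)$ is at most $\Pi(\pi_t)$. Subtract, divide by $h\pi_t(\phi)$, and let $h\to0$.

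For (c), let a seller who has belief $\tilde\pi$ at date $t$ follow the plan until $t'$, and value her continuation at $\Pi(\tilde\pi_{t'})$. Let $u_s\tilde\pi_s(\phi)$ be her resulting profit from date $s$ on. Then $U(\tilde\pi)\ge u_t$, and $u_{t'}\ge U_{t'}$ by Lemma~\ref{lem:indices}. Differentiation gives
\[
-\dot u_s=a_s\big[p_s-(\phi*\tilde\pi_s)(c)\big]-\big[\lambda+a_s(\phi*\tilde\pi_s)(\phi)\big]u_s ,
\]
and $U_s$ solves the same equation with $\pi_s$ in place of $\tilde\pi_s$. Put $\Delta^h_s=(\phi*\pi_s)(h)-(\phi*\tilde\pi_s)(h)$. The difference $d_s=u_s-U_s$ satisfies
\[
-\dot d_s=a_s\big[\Delta^c_s+\Delta^\phi_sU_s\big]-\big[\lambda+a_s(\phi*\tilde\pi_s)(\phi)\big]d_s .
\]
Since $\pi_s\succ\tilde\pi_s$, the first bracket is strictly positive by \eqref{eq:nondeg}. Together with $d_{t'}\ge0$ and $\int_t^{t'}a_s\de s>0$, this yields $d_t>0$.
\end{proof}

We use (b) through the following consequence, obtained by adding the two optimality inequalities. If $(p,a)$ is a maximizer at the index $U$ and $(p',a')$ is a maximizer at the index $U'$, then
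\begin{equation}\label{eq:sort}
U'>U\quad\Longrightarrow\quad a'\ge a .
\end{equation}

\subsection{The selective phase}

Let $\hat p$ be the supremum of the prices of the broad offers in the menu, with $\hat p=-\infty$ if there are none. For a type $y$ as in Lemma~\ref{lem:plans}, let $\Gamma_t=\int_0^ta_s\de s$ be her exposure. Define
\[
T(y)=\inf\{t\ge0:Z_t\le\hat p\},\qquad
\gamma(y)=\inf\{\Gamma\ge0:Z(\mu_{y,\Gamma})\le\hat p\},
\]
where $\inf\emptyset=\infty$. The function $\gamma$ is defined on all of $Y$, and it is increasing by Lemma~\ref{lem:indices}. By Lemma~\ref{lem:optimal}(a), almost no offer before $T(y)$ is broad. So $\pi_t=\mu_{y,\Gamma_t}$ until that date.

For $\Gamma>0$, let
\[
S_y(\Gamma)=\exp\big(-\lambda\Leb\{t<T(y):\Gamma_t\le\Gamma\}\big).
\]
If the good were sold for sure on reaching $T(y)$, the probability of trade would be
\begin{equation}\label{eq:tilde}
\tilde P(y,\omega)=1-\int_0^{T(y)}\lambda e^{-\lambda t-\phi(\omega)\Gamma_t}\de t
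=\int_0^\infty\phi(\omega)e^{-\phi(\omega)\Gamma}S_y(\Gamma)\de\Gamma ,
\end{equation}
where the second equality is Fubini's theorem.

There are three kinds of types. An \emph{immediate} type has $T(y)=0$, and so $\gamma(y)=0$ and $S_y\equiv1$. An \emph{abstaining} type has $T(y)>0$ and $\Gamma_{T(y)}=0$. Her belief does not move, so $T(y)=\infty$ and $S_y\equiv0$. All other types are \emph{active}.

Let $\mathcal S$ be the set of decreasing, log-convex functions $S\colon(0,\infty)\to[0,1]$, including the zero function. This set is closed under pointwise limits.

\begin{lemma}\label{lem:phase}
Outside a null set of types, the following hold.
\begin{enumerate}
\item[(a)] If $y$ is active, then $\Gamma_{T(y)}=\gamma(y)$. Moreover, outside a null set of dates, $0<a_t\le a_s$ whenever $t<T(y)$ and $s>t$.
\item[(b)] If $y$ is active, then $S_y(\Gamma)=\exp(-\int_0^\Gamma\kappa_y)$ for a decreasing, left-continuous function $\kappa_y$. Among active types, $\kappa_y(\Gamma)$ is increasing in $y$.
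\item[(c)] All types above an abstaining type abstain. Each $S_y$ lies in $\mathcal S$, and $S_y(\Gamma)$ is decreasing in $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y'$ is active and $y<y'$, then Lemma~\ref{lem:optimal}(c) gives $U(\mu_y)>U(\mu_{y'})\ge0$. So at most one active type has $U(\mu_y)=0$. Discard it.

(a) For an active type, $U_t\ge U_0>0$, and so $a_t>0$ almost everywhere by Lemma~\ref{lem:optimal}(a). If $t<T(y)$ and $s>t$, then $\pi_s\prec\pi_t$, and Lemma~\ref{lem:optimal}(c) gives $U_s>U_t$. If the offer at $s$ is selective, then $a_s\ge a_t$ by \eqref{eq:sort}. If it is broad, then $a_s=1$. In particular, $\Gamma_t$ is convex and strictly increasing before $T(y)$, and it diverges if $T(y)=\infty$. Hence $\Gamma_{T(y)}=\gamma(y)$.

(b) Let $\kappa_y(\Gamma)=\lambda/a_t$ at the date $t$ with $\Gamma_t=\Gamma<\gamma(y)$, let $\kappa_y=0$ beyond $\gamma(y)$, and take the left-continuous version. The first claim follows from (a). Let $y<y'$ be active. For $\Gamma<\gamma(y)\le\gamma(y')$, Lemma~\ref{lem:optimal}(c) applied to the plan of $y'$ gives $U(\mu_{y,\Gamma})>U(\mu_{y',\Gamma})$. By \eqref{eq:sort}, $\kappa_y\le\kappa_{y'}$ almost everywhere, and hence everywhere.

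(c) If $y$ abstains, then $U(\mu_y)=0$ by Lemma~\ref{lem:optimal}(a), and $Z(\mu_y)>\hat p$. By Lemma~\ref{lem:indices}, the same holds for all higher types, who are thus neither active nor immediate. All types below an immediate type are immediate. The remaining claims follow from (b).
\end{proof}

From now on, the null set of types is ignored.

\subsection{After the selective phase}

Along the plan of type $y$, let
\[
A_t=\int_0^tq_s(\lo)\de s,\qquad
D_t=\int_t^\infty\lambda e^{-\lambda s-A_s}\de s,\qquad
B(y)=D_{T(y)},
\]
with $D_\infty=0$. Thus $D_t$ is the probability, in the lowest state, that the game ends in a breakdown after date $t$. Since trading rates are increasing in the state,
\begin{equation}\label{eq:error}
0\le\tilde P(y,\omega)-P_\sigma(y,\omega)\le B(y).
\end{equation}
If $\hat p>0$, then making a broad offer forever shows that every belief $\pi$ satisfies
\begin{equation}\label{eq:floor}
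Z(\pi)\ge\hat p\,\lp/(\lp+\lambda).
\end{equation}

For $\eta>0$, let $\Psi_\eta$ consist of $e^{\eta\phi}$ and of the ratios $g(y''|\cdot)/g(y'|\cdot)$ with $y''\ge y'+\eta$. This is a compact family of positive, continuous, strictly increasing functions. In the next two lemmas, ``small $\lambda$'' means below a threshold that does not depend on the equilibrium or the type.

\begin{lemma}\label{lem:strict}
For all $b\in(0,1)$ and $\eta>0$ there is $\delta>0$, independent of the equilibrium, such that the following holds for small $\lambda$. If $\hat p>0$ and $D_t\ge b$ along the plan of some type, then
\[
Z(\psi*\pi_t)\ge Z_t+\delta\hat p\qquad\text{for all }\psi\in\Psi_\eta .
\]
\end{lemma}

\begin{proof}
Choose $t'>t$ with $D_{t'}=b/2$, and put $C=\log(2/b)$. Then $\lambda(t'-t)\ge b/2$. Since $D_{t'}\le e^{-\lambda t'-A_{t'}}$, also $\lambda t'+A_{t'}\le C$. Broad offers thus occupy at most $C/\lp$ units of time before $t'$. For small $\lambda$, the remaining dates in $[t,t']$ have measure at least $b/(4\lambda)$.

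By \eqref{eq:q}, $q_s(\omega)\le q_s(\lo)/\lp$. So for $s\le t'$ we have $\pi_s\ge k\mu$, where $k=e^{-C/\lp}\min g/\max g$. Put $\pi'_s=\psi*\pi_s$. For increasing $h$,
\begin{align*}
\pi'_s(h)-\pi_s(h)
&=\frac{\iint\big(\psi(\omega)-\psi(\omega')\big)\big(h(\omega)-h(\omega')\big)\de\pi_s(\omega)\de\pi_s(\omega')}{2\pi_s(\psi)}\\
&\ge\frac{k^2\Cov_\mu(\psi,h)}{\max\psi}.
\end{align*}
By compactness of $\Psi_\eta$, there is $\delta_1>0$, depending only on $b$, $\eta$, and the primitives, such that $\pi'_s(h)\ge(1+\delta_1)\pi_s(h)$ for $h=\phi$ and for $h=c$. (This is trivial if $c\equiv0$.)

Apply \eqref{eq:gain} to the continuation of the plan from $t$, with $\pi'=\psi*\pi_t$. By Lemma~\ref{lem:optimal}(a), almost no offers are replaced by pauses, so the posteriors in \eqref{eq:gain} are the $\pi'_s$ just defined. At almost every date $s\in[t,t']$ without a broad offer, $q_s=a_s\phi$, and the term in braces is at least
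\[
\delta_1\big[\pi_s(q_s)(p_s-Z_s)+\lambda\pi_s(c)\big]\ge\delta_1\lambda Z_s\ge\delta_1\lambda\hat p/2 .
\]
The first inequality is Lemma~\ref{lem:optimal}(a), and the second is \eqref{eq:floor} with $\lambda\le\lp$. Starting from $t$, each such date is reached with probability at least $e^{-C/\lp}$. At all other dates the integrand is nonnegative. So $\delta=e^{-C/\lp}\delta_1b/8$ works.
\end{proof}

\begin{lemma}\label{lem:rare}
For every $b\in(0,1)$ and small $\lambda$, the set $Y_b=\{y:B(y)\ge b\}$ has Lebesgue measure at most $b$.
\end{lemma}

\begin{proof}
Assume that $Y_b$ is not empty. Its types have $T(y)<\infty$, and so $\hat p\ge Z_{T(y)}>0$. Put $C=\log(2/b)$.

We first show that $\sup_{Y_b}\gamma\to0$ as $\lambda\to0$, uniformly across equilibria. Fix $\eta>0$, and let $y\in Y_b$ be active. (The other types in $Y_b$ are immediate and have $\gamma(y)=0$.) Write $T=T(y)$, and choose $t>T$ with $D_t=b/2$. As in the previous proof, $\lambda T\le C$, and for small $\lambda$ the set $I$ of dates in $[T,t]$ without a broad offer has measure at least $b/(4\lambda)$.

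Suppose $\int_Ia_s\de s\ge\eta$. Then $\pi_T\succeq e^{\eta\phi}*\pi_t$. Lemma~\ref{lem:strict} for $(b/2,\eta)$, together with \eqref{eq:floor}, gives
\[
\hat p\ge Z_T\ge Z_t+\delta\hat p\ge\Big(\frac{\lp}{\lp+\lambda}+\delta\Big)\hat p ,
\]
which is false for small $\lambda$. Therefore $\int_Ia_s\de s<\eta$, and $a_s\le4\lambda\eta/b$ on a subset of $I$ of positive measure. By Lemma~\ref{lem:phase}(a), the same bound holds at almost all dates before $T$. Hence $\gamma(y)=\Gamma_T\le4\eta C/b$. As $\eta$ was arbitrary, the claim follows.

Now suppose $\Leb(Y_b)>b$, and pick $y,y'\in Y_b$ with $y'\ge y+b$. Let $\delta'$ be the constant of Lemma~\ref{lem:strict} for $(b,b)$. Applying that lemma to type $y$ at date $T(y)$ gives
\[
Z(\mu_{y',\gamma(y)})\ge\Big(\frac{\lp}{\lp+\lambda}+\delta'\Big)\hat p .
\]
On the other hand, $\gamma(y)\le\gamma(y')$ and $\phi\le1$ imply $\mu_{y',\gamma(y')}\ge e^{-\gamma(y')}\mu_{y',\gamma(y)}$. By \eqref{eq:mult},
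\[
Z(\mu_{y',\gamma(y)})\le e^{\gamma(y')}Z(\mu_{y',\gamma(y')})\le e^{\gamma(y')}\hat p .
\]
Since $\sup_{Y_b}\gamma\to0$, the two displays are incompatible for small $\lambda$.
\end{proof}

\section{Proofs: equilibria}

\subsection{Decreasing hazards}

For $S\in\mathcal S$, let $P_S(\omega)=\int_0^\infty\phi(\omega)e^{-\phi(\omega)\Gamma}S(\Gamma)\de\Gamma$. If $S(\Gamma)=e^{-\kappa\Gamma}$ with $\kappa\in[0,\infty]$, then $P_S=P^\kappa$.

\begin{lemma}\label{lem:dfr}
\begin{enumerate}
\item[(a)] For $S\in\mathcal S$, the function $P_S$ satisfies \eqref{eq:osb}. If $\E[vP_S]=V^\circ$, then $S(\Gamma)=e^{-\kappa\Gamma}$ for some $\kappa$ that attains $V^\circ$.
\item[(b)] Let $S_y\in\mathcal S$ be pointwise decreasing in $y$. Then $P(\omega)=\int_Yg(y|\omega)P_{S_y}(\omega)\de y$ satisfies \eqref{eq:osb}, and
\[
\E[vP]\le\int_Yg(y|\omega_0)\,\E[vP_{S_y}]\de y\le V^\circ .
\]
\end{enumerate}
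\end{lemma}

\begin{proof}
(a) Suppose $S$ is not of the form $e^{-\kappa\Gamma}$. Fix $\omega'$, and choose $\kappa\in(0,\infty)$ with $P^\kappa(\omega')=P_S(\omega')$. The continuous function $d(\Gamma)=S(\Gamma)-e^{-\kappa\Gamma}$ integrates to zero against $e^{-\phi(\omega')\Gamma}$, so it takes both signs. The function $\log S(\Gamma)+\kappa\Gamma$ is convex and has a nonpositive limit at zero. Hence there is $\Gamma_1$ such that $d\le0$ before $\Gamma_1$ and $d>0$ after $\Gamma_1$. With $\theta=\phi(\omega)-\phi(\omega')$,
\[
P_S(\omega)-P^\kappa(\omega)=\phi(\omega)\int_0^\infty\big(e^{-\theta\Gamma}-e^{-\theta\Gamma_1}\big)e^{-\phi(\omega')\Gamma}d(\Gamma)\de\Gamma .
\]
This is strictly negative for $\omega>\omega'$ and strictly positive for $\omega<\omega'$. Thus \eqref{eq:osb} holds. Taking $\omega'=\omega_0$ gives $\E[vP_S]<\E[vP^\kappa]\le V^\circ$.

(b) Let $\omega>\omega'$ and $\Lambda=\Lambda_{\phi(\omega)/\phi(\omega')}$. The density $g(\cdot|\omega)$ stochastically dominates $g(\cdot|\omega')$, and $P_{S_y}(\omega)$ is decreasing in $y$. By (a) and Jensen's inequality,
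\[
P(\omega)\le\int_Yg(y|\omega')P_{S_y}(\omega)\de y
\le\int_Yg(y|\omega')\Lambda\big(P_{S_y}(\omega')\big)\de y
\le\Lambda\big(P(\omega')\big).
\]
Likewise, replacing $g(y|\omega)$ by $g(y|\omega_0)$ raises $P(\omega)$ where $v>0$ and lowers it where $v<0$. This gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

Let $\tilde P(\omega)=\int_Yg(y|\omega)\tilde P(y,\omega)\de y$. By \eqref{eq:tilde} and Lemmas~\ref{lem:phase} and~\ref{lem:dfr}, $\tilde P$ satisfies the one-signal bound and $\E[v\tilde P]\le V^\circ$. By \eqref{eq:error} and Lemma~\ref{lem:rare}, for every $b\in(0,1)$ and small $\lambda$,
\[
0\le\tilde P-P_\sigma\le b\,(1+\max g).
\]
Since $v$ is bounded, the first assertion follows. If only $\bar x$-buyers trade, then the menu has no broad offers. Hence $T(y)=\infty$ for all types, and $\tilde P=P_\sigma$ for every $\lambda>0$. \qed

\subsection{Proof of Theorem~\ref{thm:best}}\label{app:best}

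The function $J(\kappa)=\E[vP^\kappa]$ is continuous on $[0,\infty]$, and $J'(\kappa)=-\E[v\phi/(\kappa+\phi)^2]$. For $\kappa'>\kappa$, the ratio $(\kappa+\phi)^2/(\kappa'+\phi)^2$ is strictly increasing in the state. By \eqref{eq:sc}, which is strict here, $J'(\kappa)\le0$ implies $J'(\kappa')<0$. Further, $J'(0)=-\E[v/\phi]$, and $\kappa^2J'(\kappa)\to-\E[v\phi]$ as $\kappa\to\infty$. So under \eqref{eq:interior}, $J$ has a unique maximizer, which is interior. If $\E[v/\phi]\ge0$, then $J$ is decreasing and $V^\circ=J(0)=\E[v]$. If $\E[v\phi]\le0$, then \eqref{eq:sc} gives $J\le0$, and $V^\circ=J(\infty)=0$. This verifies the claims before the theorem.

Now let \eqref{eq:interior} hold, and let $\lambda<\kappa^\circ$.

\paragraph*{Step 1. Under \eqref{eq:pc}, the described outcome arises in an equilibrium.}
Let all types always post $p^\circ$ with a fixed message. Let $\bar x$-buyers accept this offer with probability $\lambda/\kappa^\circ$, and let buyers reject in all other cases.\footnote{To make buyers sequentially rational, let them attribute any other offer to a seller who has been on the market for a long, finite time. Since $v_B(\lo)<v_S(\lo)$, they then accept only prices below $\min v_S$, and posting such prices never helps the seller.} By \eqref{eq:belief}, a buyer's belief about the state before he sees his signal is proportional to $\mathrm d\mu/(\kappa^\circ+\phi)$. An $\bar x$-buyer thus values the good at $p^\circ$, and all others value it less. So buyers are best replying, and surplus and profit both equal $V^\circ$.

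Fix $y$, and let $w(\Gamma)=\mu_y\big((p^\circ-c)P^\circ e^{-\Gamma\phi}\big)$. The functions $p^\circ-c$ and $e^{-\Gamma\phi}g(y|\cdot)/g(\bar y|\cdot)$ are decreasing, and the latter is positive. So \eqref{eq:pc} and \eqref{eq:sc} give $w\ge0$. Since $(\kappa^\circ+\phi)P^\circ=\phi$,
\[
\mu_y\big((p^\circ-c)\phi e^{-\Gamma\phi}\big)=\kappa^\circ w(\Gamma)-w'(\Gamma).
\]
Any deviation amounts to a path with $a_t\in\{0,\lambda/\kappa^\circ\}$. Integrating by parts, its profit is
\[
\int_0^\infty e^{-\lambda t}a_t\big[\kappa^\circ w(\Gamma_t)-w'(\Gamma_t)\big]\de t
=w(0)-\int_0^\infty e^{-\lambda t}(\lambda-\kappa^\circ a_t)w(\Gamma_t)\de t\le w(0).
\]
Always making the offer attains $w(0)$, so the seller is best replying.

\paragraph*{Step 2. If $\lambda_n\to0$ and $\sigma_n$ are equilibria with $V(\sigma_n)\ge V^\circ$, then $\gamma_n(\ly)\to\infty$.}
Suppose instead that $\gamma_n(\ly)\le K$ along a subsequence. Then $\hat p_n\ge Z_n(\mu_{\ly,K})>0$.

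By the proof of Theorem~\ref{thm:bound}, $\E[v\tilde P_n]\to V^\circ$. By Lemma~\ref{lem:dfr}(b), the nonnegative functions $y\mapsto V^\circ-\E[vP_{S_{n,y}}]$ converge to zero in $L^1$. Pass to a subsequence along which they converge almost everywhere. For each type $y$ with convergence, Helly's theorem shows that every subsequence of $(S_{n,y})_n$ has a further subsequence with a pointwise limit in $\mathcal S$. By dominated convergence and Lemma~\ref{lem:dfr}(a), this limit is $e^{-\kappa^\circ\Gamma}$. Hence, for almost all $y$,
\begin{equation}\label{eq:conv}
S_{n,y}(\Gamma)\to e^{-\kappa^\circ\Gamma}\qquad\text{for all }\Gamma>0 .
\end{equation}

Put $b=\frac12e^{-(K+2)}\big(e^{-\kappa^\circ(K+1)}-e^{-\kappa^\circ(K+2)}\big)$, and let $\delta$ be the constant of Lemma~\ref{lem:strict} for $(b,1)$. Fix $k<1$ with $k(1+\delta)>1$. Choose a type $y$ that satisfies \eqref{eq:conv} and is so close to $\ly$ that $\mu_{\ly,K}\ge k\mu_{y,K}$.

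For large $n$ we have $S_{n,y}(K+1)>S_{n,y}(K+2)$, so $y$ is active and $\gamma_n(y)>K+1$. At the date $t$ with $\Gamma_t=K+1$, we therefore have $Z_t>\hat p_n$ and
\[
D_t\ge e^{-(K+2)}\big(S_{n,y}(K+1)-S_{n,y}(K+2)\big)\ge b .
\]
Since $e^\phi*\pi_t=\mu_{y,K}$, Lemma~\ref{lem:strict} gives $Z_n(\mu_{y,K})\ge(1+\delta)\hat p_n$. By \eqref{eq:mult}, $Z_n(\mu_{\ly,K})\ge k(1+\delta)\hat p_n>\hat p_n$, a contradiction.

\paragraph*{Step 3. The exact bound and uniqueness.}
As $K\to\infty$, the beliefs $\phi*\mu_{y,K}$ concentrate at $\lo$, uniformly in $y$. So we can fix $K>0$ with
\begin{equation}\label{eq:late}
\E\big[v\,g(y|\cdot)\,\phi e^{-K\phi}\big]<0\qquad\text{for all }y .
\end{equation}
By Step 2, there is $\lambda^\circ\in(0,\kappa^\circ)$ such that, for $\lambda<\lambda^\circ$, every equilibrium with $V(\sigma)\ge V^\circ$ has $\gamma(\ly)>K$. Fix such an equilibrium. Each type is active or abstains.

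For an active type $y$, let $t_K$ be the date at which her exposure reaches $K$, and let $\hat a=\lambda/\kappa_y(K)$. Define rates $\hat q_t$ that equal $q_t$ before $t_K$ and $\hat a\phi$ afterwards. They lead to trade with probability $P_{\hat S_y}$, where $\hat S_y$ has the hazard rate $\kappa_y(\min\{\Gamma,K\})$. For abstaining types, put $\hat S_y\equiv0$. By Lemma~\ref{lem:phase}, the functions $\hat S_y$ lie in $\mathcal S$ and are decreasing in $y$.

We claim that this change raises the surplus of each active type. By Lemma~\ref{lem:phase}(a), $a_s\ge\hat a$ for almost all $s>t_K$. So $r_t=\int_0^t(q_s-\hat q_s)\de s$ is nonnegative, and $r_t/\phi$ is decreasing in the state by \eqref{eq:q}. Writing a difference of exponentials as an integral, we get $P_\sigma(y,\cdot)-P_{\hat S_y}=\phi e^{-K\phi}h_y$, where
\[
h_y=\int_{t_K}^\infty\lambda e^{-\lambda t}\,\frac{r_t}{\phi}\int_0^1\exp\Big(-\int_{t_K}^t\big[\theta q_s+(1-\theta)\hat q_s\big]\de s\Big)\de\theta\de t .
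\]
The function $h_y$ is nonnegative and decreasing in the state. By \eqref{eq:sc} and \eqref{eq:late},
\[
\E\big[v\,g(y|\cdot)\big(P_\sigma(y,\cdot)-P_{\hat S_y}\big)\big]\le h_y(\omega_0)\,\E\big[v\,g(y|\cdot)\,\phi e^{-K\phi}\big]\le0 .
\]
Integrate over $y$ and apply Lemma~\ref{lem:dfr}(b) to obtain $V(\sigma)\le V^\circ$. This proves part 1.

Since $V(\sigma)\ge V^\circ$, all these inequalities bind. By Lemma~\ref{lem:dfr}(a), almost every type is active and has $\hat S_y(\Gamma)=e^{-\kappa^\circ\Gamma}$. Also $h_y(\omega_0)=0$, so $q_t(\omega_0)=\hat q_t(\omega_0)$ at almost all dates. Because $a_t\ge\hat a$ after $t_K$ and $f>0$, almost all offers are then selective with $a_t=\lambda/\kappa^\circ$. By Lemma~\ref{lem:optimal}(b), almost all of them carry the highest price among selective offers with this acceptance probability. As $\lambda/\kappa^\circ<1$, the $\bar x$-buyers are indifferent and earn nothing. Hence this price is $p^\circ$, and the profit is $V^\circ$. This proves part 3.

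Finally, almost every type earns a nonnegative profit, so \eqref{eq:pc} follows by continuity. Together with Step 1, this proves part 2. \qed

\subsection{Proof of Proposition~\ref{prop:half}}

Let $F(s)=\E[v(1-e^{-s\phi})]$ for $s\in[0,\infty]$. By \eqref{eq:sc}, the derivative $F'(s)=\E[v\phi e^{-s\phi}]$ is strictly single-crossing from above, and it is negative for large $s$. So $F$ has a unique maximizer $s^*<\infty$. Each $J(\kappa)$ is an average of $F$: we have $J(0)=F(\infty)$, $J(\infty)=F(0)$, and otherwise $J(\kappa)=\int_0^\infty\kappa e^{-\kappa s}F(s)\de s$. Thus $0\le V^\circ\le V^u$, and the last inequality is strict if $V^u>0$.

Suppose $V^u>0$, so that $s^*>0$. Put $z=s^*\phi$. The first-order condition is $\E[vze^{-z}]=0$. For $\kappa=2/s^*$,
\[
P^\kappa-\frac{1-e^{-z}}2=ze^{-z}h(z),
\qquad
h(z)=\frac{(z-2)e^z+z+2}{2z(2+z)}=\frac{z}{2(2+z)}\sum_{n\ge3}\frac{n-2}{n!}z^{n-2}.
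\]
Since $h$ is increasing, \eqref{eq:sc} gives $J(\kappa)-V^u/2\ge0$.

For tightness, take two states with $\ell=\phi(H)/\phi(L)$. Fix $C=\mu_L|v(L)|$, and let $\ell\mu_Hv(H)=(1+\varepsilon)C$. As $\varepsilon\downarrow0$, \eqref{eq:closed} gives $V^\circ\sim C\varepsilon^2/(4(\ell-1))$. The optimal deadline satisfies $s^*\phi(L)=\log(1+\varepsilon)/(\ell-1)$, and a Taylor expansion gives $V^u\sim C\varepsilon^2/(2(\ell-1))$. \qed

\subsection{Proof of Proposition~\ref{prop:pure}}

If buyers use a pure strategy, then active types have $a_t=1$ almost everywhere, and so $S_y(\Gamma)\ge e^{-\lambda\Gamma}$. Hence $\tilde P(y,\omega)$ is within $\lambda/\lp$ of the indicator $I(y)$ that type $y$ does not abstain. By Lemma~\ref{lem:phase}(c), $I$ is decreasing. So $P_0(\omega)=\int_Yg(y|\omega)I(y)\de y$ is decreasing, and \eqref{eq:sc} gives
\[
\E[vP_0]\le P_0(\omega_0)\E[v]\le\max\{0,\E[v]\}.
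\]
By the proof of Theorem~\ref{thm:bound}, $\sup_\omega|P_\sigma-P_0|\to0$ as $\lambda\to0$, uniformly across these equilibria. \qed

\section{Proof of Theorem~\ref{thm:protocol}}

Recall that $c(L)=0\le c(H)$, so that $v_B(L)=v(L)<0$. Let $\rho_\omega(\mathrm dp)$ be the equilibrium probability of a sale at price $p$ in state $\omega$. Its total mass is $P_\omega<1$. The seller's profit in state $\omega$ plus her reservation value is
\[
R_\omega=\int p\de\rho_\omega+(1-P_\omega)c(\omega).
\]

\paragraph*{Step 1. Voluntary trade.}
There is no trade at negative prices. Otherwise the seller would gain by canceling all such sales, after which she ends up with a nonnegative price or with $c\ge0$.

A buyer's payoff from purchases at prices in a Borel set $E$ is proportional to $\sum_\omega\mu_\omega\int_E(v_B(\omega)-p)\de\rho_\omega$. This must be nonnegative for every $E$. Hence all trade is at prices in $[0,v_B(H)]$, and
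\begin{equation}\label{eq:veto}
\rho_L(\mathrm dp)\le k(p)\,\rho_H(\mathrm dp),
\qquad
k(p)=\frac{\mu_H\,(v_B(H)-p)}{\mu_L\,(p-v_B(L))}.
\end{equation}
The function $k$ is nonnegative and decreasing on that interval.

If $P_H=0$, then there is no trade and both claims hold. So let $P_H>0$, and let $\bar p_H$ be the average transaction price in state $H$. If $\bar p_H=0$, then all trade is at price zero, and the profit is $-\mu_HP_Hc(H)$. Since the seller can secure zero, $c(H)=0$ and the profit is zero. This is the excluded case. Hence $\bar p_H>0$.

\paragraph*{Step 2. If $z\ge0$ and $R_L\le z\bar p_H$, then $P_H\le\Lambda_\ell(\min\{z,1\})$.}
This is clear if $z\ge P_H$. So let $z<P_H$. Then $R_L\le P_H\bar p_H\le R_H$.

Let $n(\mathrm db)$ be the expected time, in state $H$, during which the game has not ended and the seller's choice for a meeting is $b$. Breakdowns and arrivals have rates $\lambda$ and $1$, whatever she has observed. So $n$ has total mass $(1-P_H)/\lambda$, and
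\[
\rho_H(\mathrm dp)=\int\sum_xf(x|H)\,\tau(\mathrm dp|b,x)\,n(\mathrm db).
\]
Let $\nu$ be $n$ normalized to a probability. Consider the following deviation. At dates $0,\Delta,2\Delta,\dots$, the seller draws $b$ independently from $\nu$. She plays it until the next draw, but she cancels sales at prices below $R_L$. As $\Delta\to0$, her payoff in state $\omega$ converges to that of selling at the constant rates
\[
Q_\omega(\mathrm dp)=\one_{p\ge R_L}\int\sum_xf(x|\omega)\,\tau(\mathrm dp|b,x)\,\nu(\mathrm db).
\]
(The prices involved are bounded, since $\rho_H$ has bounded support and $f>0$.) Including the reservation value, this limit is
\[
R'_\omega=\frac{\int p\de Q_\omega+\lambda c(\omega)}{\int\mathrm dQ_\omega+\lambda}.
\]
Thus $R'_\omega-R_\omega$ has the sign of
\begin{equation}\label{eq:sign}
\int(p-R_\omega)\de Q_\omega-\lambda\big(R_\omega-c(\omega)\big).
\end{equation}

In state $H$ we have $Q_H=\one_{p\ge R_L}\,\lambda\rho_H/(1-P_H)$. Without the indicator, \eqref{eq:sign} would be zero by the definition of $R_H$. The indicator removes only prices below $R_L\le R_H$. So $R'_H\ge R_H$. Since the deviation is not profitable, $R'_L\le R_L$.

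Now $f(x|L)\ge f(x|H)/\ell$ for all $x$, and so $Q_L\ge Q_H/\ell$. Evaluating \eqref{eq:sign} in state $L$ gives
\[
\lambda R_L\ge\int(p-R_L)\de Q_L\ge\frac{\lambda}{\ell(1-P_H)}\int(p-R_L)^+\de\rho_H\ge\frac{\lambda P_H(\bar p_H-R_L)}{\ell(1-P_H)} .
\]
Rearranging,
\[
P_H\bar p_H\le\big[P_H+\ell(1-P_H)\big]R_L\le\big[P_H+\ell(1-P_H)\big]z\bar p_H .
\]
Dividing by $\bar p_H$ yields $P_H(1-z)\le\ell z(1-P_H)$, which is $P_H\le\Lambda_\ell(z)$.

\paragraph*{Step 3. The two claims.}
Unless the average price is strictly higher in state $L$, we have $R_L\le P_L\bar p_H$. Step 2 with $z=P_L$ then gives $P_H\le\Lambda_\ell(P_L)$, and so the surplus is at most $V^\circ$. This proves part 2.

For part 1, let $z=\int k\de\rho_H$. Since $k$ is decreasing, \eqref{eq:veto} and Chebyshev's covariance inequality give
\[
R_L\le\int p\,k(p)\de\rho_H\le z\bar p_H .
\]
By Step 2, $P_H\le\Lambda_\ell(z')$ for $z'=\min\{z,1\}$. The seller's profit is $\mu_H\int(p-c(H))\de\rho_H+\mu_LR_L$. By the previous display and the definition of $k$, it is at most
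\begin{align*}
\mu_H\int(p-c(H))\de\rho_H+\mu_L\int p\,k(p)\de\rho_H
&=\mu_HP_H\,v(H)+\mu_Lz\,v(L)\\
&\le\mu_H\Lambda_\ell(z')\,v(H)+\mu_Lz'\,v(L)\le V^\circ .
\end{align*}
The last inequality holds because $(z',\Lambda_\ell(z'))=(P^\kappa(L),P^\kappa(H))$ for some $\kappa\in[0,\infty]$. \qed

\begin{thebibliography}{99}

\bibitem[Akerlof(1970)]{akerlof}
Akerlof, G. A. (1970). The market for ``lemons'': Quality uncertainty and the market mechanism. \emph{Quarterly Journal of Economics} 84, 488--500.

\bibitem[Akkar(2025)]{akkar}
Akkar, D. C. (2025). The (mis)use of information in decentralised markets. arXiv:2506.06848.

\bibitem[Altman(1999)]{altman}
Altman, E. (1999). \emph{Constrained Markov Decision Processes}. Chapman \& Hall.

\bibitem[Barlow and Proschan(1975)]{bp}
Barlow, R. E. and F. Proschan (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

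\bibitem[Durvasula and Roughgarden(2026)]{dr}
Durvasula, N. and T. Roughgarden (2026). The price of anarchy in markets for lemons. arXiv:2611.14858.

\bibitem[Gerardi et~al.(2014)]{ghm}
Gerardi, D., J. H\"orner, and L. Maestri (2014). The role of commitment in bilateral trade. \emph{Journal of Economic Theory} 154, 578--603.

\bibitem[Gonzalez and Shi(2010)]{gs}
Gonzalez, F. M. and S. Shi (2010). An equilibrium theory of learning, search, and wages. \emph{Econometrica} 78, 509--537.

\bibitem[Guerrieri et~al.(2010)]{gsw}
Guerrieri, V., R. Shimer, and R. Wright (2010). Adverse selection in competitive search equilibrium. \emph{Econometrica} 78, 1823--1862.

\bibitem[Hellman and Cover(1970)]{hc}
Hellman, M. E. and T. M. Cover (1970). Learning with finite memory. \emph{Annals of Mathematical Statistics} 41, 765--782.

\bibitem[Karlin and Rubin(1956)]{kr}
Karlin, S. and H. Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Annals of Mathematical Statistics} 27, 272--299.

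\bibitem[Kartik and Zhong(2023)]{kz}
Kartik, N. and W. Zhong (2023). Lemonade from lemons: Information design and adverse selection. arXiv:2305.02994.

\bibitem[Kaya and Kim(2018)]{kk}
Kaya, A. and K. Kim (2018). Trading dynamics with private buyer signals in the market for lemons. \emph{Review of Economic Studies} 85, 2318--2352.

\bibitem[Kim(2017)]{kim}
Kim, K. (2017). Information about sellers' past behavior in the market for lemons. \emph{Journal of Economic Theory} 169, 365--399.

\bibitem[Lauermann and Wolinsky(2016)]{lw}
Lauermann, S. and A. Wolinsky (2016). Search with adverse selection. \emph{Econometrica} 84, 243--315.

\bibitem[Preusser(2025)]{preusser}
Preusser, J. (2025). Waiting for trade in markets with aggregate uncertainty. arXiv:2508.06132.

\bibitem[Samuelson(1984)]{samuelson}
Samuelson, W. (1984). Bargaining under asymmetric information. \emph{Econometrica} 52, 995--1005.

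\bibitem[Zhu(2012)]{zhu}
Zhu, H. (2012). Finding a good price in opaque over-the-counter markets. \emph{Review of Financial Studies} 25, 1255--1285.

\end{thebibliography}

\end{document}
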